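# The efficiency bound for coherent estimators of the conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting estimated quantiles can lower the asymptotic variance of an estimator of the expected shortfall. We ask how much can be gained if the estimator, like the risk measure, must be coherent. For iid data, under smoothness and tail conditions on the true law, we derive a variance bound for all coherent estimators that are consistent over a given model. Without covariates, the bound can be attained at any given such law. Unlike the Cramér–Rao bound, it depends on distant members of the model. In particular, suppose that a coherent estimator is consistent at just two laws: a smooth one with a square-integrable left tail, and one that is heavier-tailed in the sense of van Zwet. Then its limit distributions at the first law are those of the sample expected shortfall plus independent noise. For generalized Pareto laws with shape in $[0,1/2)$, no variance reduction is possible even if the shape is known. For linear quantile regression with bounded covariates, at interior covariate values, the bound is explicit. It is attained by integrated regression quantiles with oracle weights on the observations and uniform weights on the quantiles.

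*Keywords:* expected shortfall, coherent risk estimator, quantile regression, convolution theorem, asymptotic efficiency.

## 1. Introduction

The expected shortfall owes much of its popularity to coherence (Artzner et al. [3]): it never rewards a lower return and never penalizes diversification. Capital, however, is computed from an estimate. These guarantees reach the user only if the estimator is itself a coherent function of the sample.

Let $Q(p\,|\,x)$ be the conditional quantile function (CQF) of a return $Y_t$ given covariates $X_t=x$. The $\alpha$-level conditional expected shortfall (CES) is

$$\frac1\alpha\int_0^\alpha Q(p\,|\,x)\,dp .$$

Peracchi and Tanase [15] estimate it by integrating an estimated CQF. Leorato, Peracchi and Tanase [13] replace the uniform weight $1/\alpha$ by a function $w$ that leaves the estimand unchanged, and choose $w$ to minimize the asymptotic variance. They report gains that are largest for heavy tails. They also note that a nonincreasing $w$ yields a coherent risk measure, but they optimize without this restriction. This raises the question of how much a coherent estimator can gain.

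Within their class the answer is simple, because the only nonincreasing density on $(0,\alpha]$ that preserves the estimand is the uniform one. But a coherent estimator may use quantiles above $\alpha$, may be nonlinear in the order statistics, and may be tailored to a parametric model.

Coherent estimators were characterized by Aichele et al. [2], who also study their consistency and show that common parametric estimators are not coherent. Kania [11] studies their compatibility across sample sizes and their uniform consistency. Cont et al. [7] show that coherence conflicts with robustness. Zhou and Yuan [19] optimize over spectral risk measures to estimate portfolio weights efficiently. Dimitriadis et al. [9] and Li et al. [14] study efficient CES regression without imposing coherence. To our knowledge, no efficiency bound for the class of coherent estimators is available.

In this paper we obtain such a bound for iid data, under the smoothness and tail conditions of Section 2. It is the value of the variance minimization in [13] with three changes:

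- the weights live on $(0,1)$;
- they are nonincreasing;
- they satisfy one inequality for every other member of the model.

The inequalities have a strong effect. Consistency at a single heavier-tailed law leaves only the uniform weights, and it implies the conclusion of Hájek's convolution theorem [10] without his assumption that the estimator is regular. For example, let $\alpha=.10$ and let returns be Student's $t$ with unknown location and scale and either 2 or 3 degrees of freedom. At $t_3$, maximum likelihood has asymptotic variance 9.97. No consistent coherent estimator can go below 55.2, the variance of the sample expected shortfall.

The proofs combine integration by parts, as in Stein [17] and Cacoullos [5], with the mixture representation of monotone weights (Acerbi [1], Kusuoka [12]) and the tail orderings of van Zwet [18].

Section 2 defines the estimators and the weights, and Section 3 gives the bound. Sections 4 and 5 consider unknown and known tail shape. Section 6 treats linear quantile regression, and Section 7 concludes. The proofs are in the appendix.

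## 2. Coherent estimators and admissible weights

Let $(X_t,U_t)$, $t=1,\dots,T$, be iid. The covariates have a fixed law on $\mathcal X\subset\mathbb R^k$, and $U_t$ is uniform on $(0,1)$ and independent of $X_t$. We observe $X_t$ and $Y_t=Q(U_t\,|\,X_t)$. Fix $\alpha\in(0,1)$ and $x_0\in\mathcal X$, and write

$$\tau_s(f)=\frac1s\int_0^s f(p)\,dp,\qquad \theta(Q)=\tau_\alpha\big(Q(\cdot\,|\,x_0)\big),\qquad \langle f\rangle=\mathbb E\int_0^1 f(p\,|\,X_t)\,dp .$$

A model is a set $\mathcal Q$ of CQFs containing the true $Q$. We put $\theta=\theta(Q)$ and use the following conditions.

**C.1** For each $G\in\mathcal Q$, $\sup_x|G(p\,|\,x)|$ is bounded by an integrable function of $p$.

**C.2** $Q(\cdot\,|\,x)$ is continuously differentiable. Its derivative $q$ is bounded and bounded away from zero on $[\delta,1-\delta]\times\mathcal X$ for each $\delta>0$.

**C.3** For some $\gamma>1/2$ and $C<\infty$, $1+|Q(p\,|\,x)|\le Cp^\gamma q(p\,|\,x)$ for all $x$ and all $p\le1/2$.

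Conditions C.2 and C.3 concern the true law only. They hold for the normal, logistic and Student distributions. They also hold for the generalized Pareto (GP) distribution $Q(p)=(1-p^{-\xi})/\xi$ with $\xi>-1/2$, where $Q(p)=\log p$ if $\xi=0$.

**Definition 1.** *An estimator $\hat\tau$ is coherent if, for every $T$ and all covariate values, it is a nondecreasing, positively homogeneous and superadditive function of the vector of returns, and adding a constant to all returns adds that constant to $\hat\tau$. It is consistent at $G$ if $\hat\tau\to\theta(G)$ in probability under $G$.*

This is the definition in [2], applied to $-\hat\tau$. The estimator need not be symmetric in the observations. It may be designed with knowledge of $Q$, so oracle weights are allowed.

**Definition 2.** *The set $\mathcal W$ of admissible weights consists of the functions $w(p\,|\,x)\ge0$ that are nonincreasing in $p\in(0,1)$ and satisfy*

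$$\langle w\rangle=1,\qquad \langle wQ\rangle=\theta,\qquad \langle wG\rangle\ge\theta(G)\quad\text{for all }G\in\mathcal Q. \tag{2.1}$$

Because $\mathbb E\,w(p\,|\,X_t)\le 1/p$, condition C.1 makes $\langle wG^+\rangle$ finite. The variance associated with $w$ is

$$V(w)=\mathbb E\int_0^1\!\!\int_0^1(p\wedge s-ps)\,(wq)(p\,|\,X_t)\,(wq)(s\,|\,X_t)\,dp\,ds .$$

Let $\pi_s$ be the uniform density on $(0,s]$. Every nonincreasing density on $(0,1)$ is a mixture of the $\pi_s$, $0<s\le1$.

Without covariates, let $\hat Q$ be the empirical quantile function. The sample expected shortfall $\hat\tau_0=\tau_\alpha(\hat Q)$ is coherent. Put

$$V_0=V(\pi_\alpha)=\alpha^{-2}\operatorname{Var}\big[(Q(\alpha)-Y_t)^+\big].$$

If C.1 and C.2 hold and $V_0<\infty$, we have the classical expansion

$$\sqrt T(\hat\tau_0-\theta)=T^{-1/2}\sum_t\psi(U_t)+o_P(1),\qquad \psi'=q\pi_\alpha,\quad \int\psi=0,\quad\int\psi^2=V_0 . \tag{2.2}$$

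It is also the case $X_t\equiv1$ of expansion (A.12) below.

## 3. The efficiency bound

Define $B=\inf_{w\in\mathcal W}V(w)$, with $B=\infty$ if $\mathcal W$ is empty.

**Theorem 1.** *Assume C.1–C.3, and let $\hat\tau$ be coherent and consistent at every point of $\mathcal Q$. Suppose that, under $Q$ and along some subsequence, $\sqrt T(\hat\tau-c_T)\xrightarrow{d}S$ for some constants $c_T$. Then $\operatorname{Var}(S)\ge B$.*

The bound holds at each law satisfying the conditions, with no exceptional set. Since the centering is arbitrary, it also covers estimators whose bias vanishes slowly.

**Theorem 2.** *Assume C.1–C.3, no covariates, and $B<\infty$. Then the infimum defining $B$ is attained. Moreover, there is a coherent estimator, consistent at every point of $\mathcal Q$, such that $\sqrt T(\hat\tau-\theta)\xrightarrow{d}\mathcal N(0,B)$ under $Q$.*

Like the optimal estimator in [13], the estimator in Theorem 2 depends in general on $Q$.

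The inequalities in (2.1) arise because a coherent estimator is concave, and so lies below each of its tangent planes. The weights that it uses near one distribution therefore bound its values at all others.

## 4. Models with unknown tail shape

There are no covariates in this section or the next. The following definition uses strict versions of the two orderings in [18].

**Definition 3.** *A continuously differentiable quantile function $G$ is heavier-tailed than $Q$ if $r=G'/q$ satisfies one of the following:*

*(a) $r$ is strictly decreasing on $(0,1)$;*

*(b) both laws are symmetric, $\alpha<1/2$, and $r$ is strictly decreasing on $(0,1/2)$.*

**Theorem 3.** *Let $\mathcal Q=\{Q,G\}$, where $G$ is heavier-tailed than $Q$. Assume C.1, C.2 and $V_0<\infty$. Then $\mathcal W=\{\pi_\alpha\}$. If $\hat\tau$ is coherent and consistent at $Q$ and $G$, the following hold under $Q$ for any constants $c_T$, with $Z\sim\mathcal N(0,V_0)$.*

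*(i) For every $z>0$, $\limsup_T\Pr\{\sqrt T|\hat\tau-c_T|\le z\}\le\Pr\{|Z|\le z\}$.*

*(ii) Every subsequential limit in distribution of $\sqrt T(\hat\tau-c_T,\ \hat\tau_0-\theta)$ has the form $(Z+R,\ Z)$, with $R$ independent of $Z$.*

*(iii) If $\sqrt T(\hat\tau-\theta)\xrightarrow{d}Z$, then $\hat\tau-\hat\tau_0=o_P(T^{-1/2})$.*

The two laws are fixed, so a test can separate them with exponentially small error. Nevertheless, allowing for $G$ costs a coherent estimator as much as allowing for all distributions. The theorem does not need C.3, and part (i) assumes no rate of convergence.

**Corollary 1.** *The conclusions of Theorem 3 hold, whatever the locations and scales, in each of these cases:*

*(a) $Q$ and $G$ are GP with shapes $\xi<1/2$ and $\xi'\in(\xi,1)$;*

*(b) $\alpha<1/2$, and $Q$ and $G$ are Student with $\nu\in(2,\infty]$ and $\nu'\in(1,\nu)$ degrees of freedom, where $\nu=\infty$ denotes the normal.*

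Table 1 shows the size of the loss. The model is the Student location-scale family with $\nu\in\{2,3,4,\infty\}$. Since $\nu$ can be selected consistently, maximum likelihood attains the known-shape variance, which for the standard distribution is $(\nu+3)/(\nu+1)+\theta^2(\nu+3)/(2\nu)$.

**Table 1.** Asymptotic variances for $\alpha=.10$.

| True law | Maximum likelihood | Coherent bound $V_0$ | Ratio |
|---|---|---|---|
| Normal | 2.54 | 3.71 | 1.5 |
| $t_4$ | 6.87 | 23.4 | 3.4 |
| $t_3$ | 9.97 | 55.2 | 5.5 |

## 5. Efficiency gains when the shape is known

Now let $\mathcal Q$ be the location-scale family generated by $Q$. Then $\mathcal W$ consists of the nonincreasing densities with $\int wQ=\theta$, which is the consistency constraint of [13]. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $M=(1-\Phi)/\varphi$.

**Theorem 4.**

*(i) If $Q$ is GP with $0\le\xi<1/2$, then $B=V_0$. If $-1/2<\xi<0$, then $B<V_0$.*

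*(ii) If $Q=\Phi^{-1}$, there are constants $\kappa>0$ and $c$ such that*

$$w^*(p)=\kappa\big[M(c)+(2Q(p)-c)M'(c)\big]\,\mathbb 1\{Q(p)\le c\}$$

*is admissible. This weight is optimal, and $B=\kappa[M(c)+(\theta-c)M'(c)]$.*

In [13, Table 1], the gain for GP distributions rises from 0.3% to 5.8% as $\xi$ goes from 0.1 to 0.3. By part (i), coherent estimators gain nothing over $\hat\tau_0$ in this range.

The weight in part (ii) has the form of the efficient weight for a censored normal sample (see Chernoff et al. [6]). For $\alpha=.10$ we find $c\approx-1.12$ and $B\approx3.65$. Knowledge of normality thus lowers the variance of a coherent estimator by about 1.5%, against about 32% for maximum likelihood.

## 6. Linear quantile regression

Let $\mathcal X$ be bounded, let the first covariate be equal to one, and let $Q(p\,|\,x)=x^\top\beta(p)$. Define

$$v(x)=\alpha^{-2}\operatorname{Var}\big[(x^\top\beta(\alpha)-Y_t)^+\,\big|\,X_t=x\big].$$

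We consider two models.

**M.1** All linear CQFs satisfying C.1.

**M.2** Here $Q(p\,|\,x)=x^\top b_0+(x^\top\sigma)\zeta(p)$, with $x^\top\sigma>0$ on $\mathcal X$. The model is any subset of M.1 that contains $x^\top b+(x^\top\sigma)\zeta(p)$ for all $b$, and also $x^\top b_0+(x^\top\sigma)\zeta_1(p)$ for one $\zeta_1$ heavier-tailed than $\zeta$.

Given a bounded function $a\ge0$ with $\mathbb E[a(X_t)X_t]=x_0$, define calibrated weights (Deville and Särndal [8]) by

$$\hat a_t=T^{-1}a(X_t)(1+X_t^\top\hat\eta),\qquad \hat\eta=\Big(T^{-1}\sum_t a(X_t)X_tX_t^\top\Big)^{\dagger}\Big(x_0-T^{-1}\sum_t a(X_t)X_t\Big),$$

where $\dagger$ denotes the Moore–Penrose inverse. Let $\hat\beta_a(p)$ be the $p$th regression quantile computed with observation weights $\hat a_t$. If all $\hat a_t\ge0$ and $\sum_t\hat a_tX_t=x_0$, put

$$\hat\tau_a=\frac1\alpha\int_0^\alpha x_0^\top\hat\beta_a(p)\,dp . \tag{6.1}$$

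Otherwise let $\hat\tau_a$ be the sample mean. This event depends only on the covariates, and its probability tends to zero.

**Theorem 5.** *Assume C.1–C.3 and M.1 or M.2. Let $v$ be bounded and bounded away from zero, and let $x_0$ be interior to the convex cone generated by the support of $X_t$. Then:*

*(i) $\mathcal W=\{a(x)\pi_\alpha(p): a\ge0,\ \mathbb E[a(X_t)X_t]=x_0\}$.*

*(ii) We have*

$$B=\max_{\ell\in\mathbb R^k}\Big\{2\ell^\top x_0-\mathbb E\big[\{(\ell^\top X_t)^+\}^2/v(X_t)\big]\Big\}.$$

*If $\ell$ is a maximizer, the optimal weight is $a^*\pi_\alpha$ with $a^*(x)=(\ell^\top x)^+/v(x)$.*

*(iii) Every $\hat\tau_a$ is coherent and consistent at every point of M.1. Under $Q$,*

$$\sqrt T(\hat\tau_a-\theta)\xrightarrow{d}\mathcal N\big(0,\mathbb E[a(X_t)^2v(X_t)]\big).$$

*In particular, $\hat\tau_{a^*}$ attains $B$.*

So the weights should be placed on the observations, and the quantiles should be weighted uniformly. The calibration makes $x_0$ the weighted mean of the design. As in Bassett and Koenker [4], the fitted quantiles at this point do not cross. The extreme quantiles need no trimming.

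Let $\Sigma=\mathbb E[X_tX_t^\top/v(X_t)]$. Without the restriction $a\ge0$, the minimal variance would be $x_0^\top\Sigma^{-1}x_0$, that of optimally weighted CES regression [9, 14]. Hence $B$ equals this value if $x_0^\top\Sigma^{-1}X_t\ge0$ almost surely, and is strictly larger otherwise.

The function $a^*$ is an oracle choice. When $v$ is known up to scale, as in the location-shift model, it depends only on the law of the covariates.

## 7. Conclusions

Under the conditions above, the efficiency of coherent estimators is governed by a convex program over monotone quantile weights. In the Student and GP families, a coherent estimator cannot improve on the sample expected shortfall unless every heavier tail in the family is ruled out. In linear quantile regression, it can gain by weighting the observations.

Our results concern iid data and a fixed level $\alpha$. Attainment is proved one distribution at a time, and with covariates only for the models of Section 6. We do not claim that optimal weights can be estimated from the returns while preserving coherence.

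## References

[1] Acerbi, C., 2002. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking and Finance* 26, 1505–1518.

[2] Aichele, M., Cialenco, I., Jelito, D., Pitera, M., 2025. Coherent estimation of risk measures. arXiv:2510.05809.

[3] Artzner, P., Delbaen, F., Eber, J.-M., Heath, D., 1999. Coherent measures of risk. *Mathematical Finance* 9, 203–228.

[4] Bassett, G., Koenker, R., 1982. An empirical quantile function for linear models with iid errors. *Journal of the American Statistical Association* 77, 407–415.

[5] Cacoullos, T., 1982. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability* 10, 799–809.

[6] Chernoff, H., Gastwirth, J.L., Johns, M.V., 1967. Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Annals of Mathematical Statistics* 38, 52–72.

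[7] Cont, R., Deguest, R., Scandolo, G., 2010. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10, 593–606.

[8] Deville, J.-C., Särndal, C.-E., 1992. Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

[9] Dimitriadis, T., Fissler, T., Ziegel, J., 2020. The efficiency gap. arXiv:2010.14146.

[10] Hájek, J., 1970. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 14, 323–330.

[11] Kania, T., 2026. Coherent risk from finite models. arXiv:2602.00784.

[12] Kusuoka, S., 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* 3, 83–95.

[13] Leorato, S., Peracchi, F., Tanase, A.V., 2012. Asymptotically efficient estimation of the conditional expected shortfall. *Computational Statistics & Data Analysis* 56, 768–784.

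[14] Li, Y., Zhang, S., He, X., 2026. Expected shortfall regression via optimization. arXiv:2602.18865.

[15] Peracchi, F., Tanase, A.V., 2008. On estimating the conditional expected shortfall. *Applied Stochastic Models in Business and Industry* 24, 471–493.

[16] Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

[17] Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

[18] van Zwet, W.R., 1964. *Convex Transformations of Random Variables*. Mathematisch Centrum: Amsterdam.

[19] Zhou, K., Yuan, M., 2026. Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.

## Appendix A.

### Preliminaries

Let $u_t$ be the right derivative of $\hat\tau$ with respect to the $t$th return, evaluated at the data generated by $Q$. It lies in $[0,1]$ and, by concavity, is nonincreasing in $U_t$. By C.2 the returns have a density given the covariates, so $\hat\tau$ is almost surely differentiable at the data. Coherence then gives

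$$\sum_tu_t=1,\qquad\sum_tu_tY_t=\hat\tau,\qquad\sum_tu_ty_t\ge\hat\tau(y)\quad\text{for all }y\in\mathbb R^T.$$

Define

$$\mu_T(f)=\sum_tu_tf(U_t\,|\,X_t),\qquad w_T(p\,|\,x)=\sum_t\mathbb E[u_t\,|\,U_t=p,X_t=x].$$

Then $\mathbb E\mu_T(f)=\langle w_Tf\rangle$, $w_T$ is nonincreasing in $p$, and $\mathbb E\,w_T(p\,|\,X_t)\le1/p$. Taking $y_t=G(U_t\,|\,X_t)$, consistency at $Q$ and $G$ gives

$$\mu_T(Q)=\theta+o_P(1),\qquad\mu_T(G)\ge\theta(G)+o_P(1). \tag{A.1}$$

By C.1 and monotonicity, $G$ is bounded above for $p\le1/2$. Hence

$$\lim_{K\to\infty}\sup_T\mathbb E\mu_T\big((G-K)^+\big)=0. \tag{A.2}$$

In particular, $\mu_T(Q^+)$ is uniformly integrable. For $K>0$ we have $\mu_T(Q\vee-K)=\hat\tau+\mu_T((Q+K)^-)\le\mu_T(Q^+)$. Therefore the condition

$$\lim_{K\to\infty}\limsup_T\Pr\{\mu_T((Q+K)^-)>\varepsilon\}=0\quad\text{for all }\varepsilon>0 \tag{A.3}$$

implies

$$\lim_{K\to\infty}\limsup_T\mathbb E\big(\mu_T(Q\vee-K)-\theta\big)^+=0. \tag{A.4}$$

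A *test function* is a bounded $H(p\,|\,x)$ that is absolutely continuous in $p$, vanishes at $p=0$ and $p=1$, and has derivative $h$ with $\|h\|^2=\langle h^2\rangle<\infty$. Put

$$S_T=\sqrt T(\hat\tau-c_T),\qquad Z_T=-T^{-1/2}\sum_th(U_t\,|\,X_t).$$

Then $Z_T$ has mean zero and variance $\|h\|^2$.

Let $\phi$ be smooth, bounded and nondecreasing, and let $H\ge0$. As a function of $U_t$, $\phi(S_T)$ is bounded, monotone and locally absolutely continuous, hence absolutely continuous on $[0,1]$. Its derivative is $\sqrt T\phi'(S_T)u_tq$. Integrating by parts in each $U_t$ and summing,

$$\mathbb E[\phi'(S_T)\mu_T(qH)]=\mathbb E[\phi(S_T)Z_T]\le\operatorname{sd}(\phi(S_T))\,\|h\|. \tag{A.5}$$

### Proof of Theorem 1

We work along the given subsequence. Let $\phi_N(s)=N\tanh(s/N)$. Since $\phi_N'\ge1/3$ on $[-N,N]$, (A.5) yields

$$\Pr\{\mu_T(qH)>\varepsilon\}\le\Pr\{|S_T|>N\}+3N\|h\|/\varepsilon .$$

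By tightness of $S_T$, it follows that $\mu_T(qH)\to0$ in probability as $\|h\|\to0$, uniformly in $T$.

*Step 1: a limiting weight.* Let $H_\delta(p)=p^\gamma$ on $[0,\delta]$, continued linearly to $H_\delta(1)=0$. Then $\|h_\delta\|^2=O(\delta^{2\gamma-1})$. By C.3, $\mu_T((1+|Q|)\mathbb 1\{p\le\delta\})\to0$ in probability as $\delta\to0$, uniformly in $T$. This proves (A.3), and hence (A.4). Because $\mu_T$ has total mass one, it also shows that the mass of $w_T$ on $\{p\le\delta\}$ is uniformly small. The mass on $\{p\ge1-\delta\}$ is at most $2\delta$.

Next take $H=\min(p,1-p)\mathbb 1\{x\in A\}$, for which $\|h\|^2=\Pr\{X_t\in A\}$. By C.2, the mass of $w_T$ on $[\delta,1-\delta]\times A$ tends to zero with $\Pr\{X_t\in A\}$, uniformly in $T$.

Thus the functions $a_T(x)=\int w_T(p\,|\,x)\,dp$ are uniformly integrable. So are the $w_T$, because $w_T\le a_T/p$ and their mass near $p=0$ is uniformly small. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to some $w$ with $\langle w\rangle=1$. The nonnegative functions that are nonincreasing in $p$ form a closed convex set, which therefore contains $w$.

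*Step 2: admissibility.* By (A.1), (A.2) and Fatou's lemma,

$$\langle w(G\vee-K)\rangle=\lim_T\mathbb E\mu_T(G\vee-K)\ge\theta(G).$$

Letting $K\to\infty$ gives $\langle wG\rangle\ge\theta(G)$ for every $G\in\mathcal Q$. For $G=Q$, (A.4) gives the reverse inequality. So $w\in\mathcal W$.

*Step 3: the variance.* Suppose that $\operatorname{Var}(S)<\infty$. For $H\ge0$ and $L>0$, (A.5) implies

$$\langle w_T(qH\wedge L)\rangle-L\,\mathbb E[1-\phi_N'(S_T)]\le\operatorname{sd}(\phi_N(S_T))\,\|h\| .$$

Let $T$, $N$ and $L$ tend to infinity in this order. Since $\phi_N$ is 1-Lipschitz, we obtain $\langle wqH\rangle\le\operatorname{sd}(S)\|h\|$.

Choose $g_n=wq\wedge n$ and $H(p\,|\,x)=\int(p\wedge s-ps)g_n(s\,|\,x)\,ds$. Then $\|h\|^2=\langle g_nH\rangle\le\langle wqH\rangle$, so $\|h\|^2\le\operatorname{Var}(S)$. As $n\to\infty$, $\|h\|^2$ increases to $V(w)$. Hence $\operatorname{Var}(S)\ge V(w)\ge B$. ∎

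### Proof of Theorem 2

The Cauchy–Schwarz inequality gives $\int wqH\le V(w)^{1/2}\|h\|$. Applied to $H_\delta$, it shows that $\int_0^\delta w(1+|Q|)\to0$ as $\delta\to0$, uniformly along a minimizing sequence. By Helly's theorem, a subsequence converges almost everywhere to some $w$. Since admissible weights are at most $1/p$, the equalities in (2.1) pass to the limit. Fatou's lemma gives the inequalities and $V(w)\le B$. So $w$ is optimal.

As $w$ is bounded away from zero near $0$, we have $V(\pi_s)<\infty$ for all $s<1$. Put $\bar s=(1+\alpha)/2$. Approximate $w$ from below by nonincreasing step functions that have finitely many steps and vanish near $1$. Normalize them, and mix in a vanishing proportion of $\pi_{\alpha/2}$ or $\pi_{\bar s}$ to restore the constraint at $Q$. This gives finite mixtures $w^{(n)}$ of densities $\pi_s$, $s<1$, such that

$$\int w^{(n)}Q=\theta,\qquad w^{(n)}\to w\ \text{a.e.},\qquad w^{(n)}\le C(w+\pi_{\bar s}).$$

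By dominated convergence, $V(w^{(n)})\to B$.

The statistic $\int w^{(n)}\hat Q$ is a convex combination of sample expected shortfalls. It is coherent and, by (2.2) at each level, asymptotically normal with mean $\theta$ and asymptotic variance $V(w^{(n)})$. If $n_T\to\infty$ slowly enough, $L_T=\int w^{(n_T)}\hat Q$ therefore satisfies $\sqrt T(L_T-\theta)\xrightarrow{d}\mathcal N(0,B)$ under $Q$.

Under $G\in\mathcal Q$, write

$$L_T=\int w^{(n_T)}(\hat Q\vee-K)-\int w^{(n_T)}(\hat Q+K)^- .$$

By Fatou's lemma, the first integral has lower limit at least $\int w(G\vee-K)\ge\theta(G)$, almost surely. For the second, the formula $\tau_s=\max_z\{z-s^{-1}\mathbb E(z-Y)^+\}$ of [16] shows that sample expected shortfalls are biased upward. Applying this to $-(Y_t+K)^-$, the second integral has expectation at most $C\int(w+\pi_{\bar s})(G+K)^-$, which vanishes as $K\to\infty$. Thus $L_T\ge\theta(G)+o_P(1)$.

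Finally, let $\bar Y$ be the sample mean and put

$$\hat\tau=\min\big\{L_T,\ (1-T^{-1/4})\hat\tau_0+T^{-1/4}\bar Y\big\}.$$

This estimator is coherent and consistent at every $G\in\mathcal Q$. Under $Q$, the second entry equals $\theta+T^{-1/4}(\mathbb EY_t-\theta+o_P(1))$, and $\mathbb EY_t>\theta$. So $\hat\tau=L_T$ with probability tending to one. ∎

### Proof of Theorem 3

*Step 1: uniqueness of the weight.* For an integrable, continuously differentiable $f$ with $pf(p)\to0$ as $p\to0$,

$$\frac{d}{ds}\tau_s(f)=\frac{f(s)-\tau_s(f)}s=\frac1{s^2}\int_0^spf'(p)\,dp . \tag{A.6}$$

Let $m(s)=\int_0^sprq\big/\int_0^spq$, a weighted average of $r$ over $(0,s)$. Put

$$\lambda=m(\alpha),\qquad D=G-\lambda Q,\qquad\Delta(s)=\tau_s(D).$$

By (A.6), $\Delta'(s)$ has the sign of $m(s)-\lambda$. So $\Delta$ is strictly increasing on $(0,\alpha]$. It is strictly decreasing on $[\alpha,1]$ in case (a) of Definition 3, and on $[\alpha,1/2]$ in case (b).

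In case (b), center both laws at zero. Since $\Delta'(\alpha)=0$ and $\lambda>r(\alpha)$, we have $\Delta(\alpha)=D(\alpha)=\int_\alpha^{1/2}(\lambda-r)q>0$. For $s>1/2$, symmetry gives $\Delta(s)=(1-s)\Delta(1-s)/s<\Delta(\alpha)$.

In both cases $\lambda<r(0+)$, so $D-\eta Q$ is increasing near $0$ for some $\eta>0$. With $\Delta(0)=D(0+)$, the function $\Delta$ has its unique maximum over $[0,1]$ at $\alpha$. If $w=\int\pi_s\,\nu(ds)$ is admissible, then $\int\Delta\,d\nu=\int wD\ge\Delta(\alpha)$. Hence $w=\pi_\alpha$.

*Step 2: convergence of $w_T$.* By (A.1), $\mu_T(D)\ge\Delta(\alpha)+o_P(1)$. Put $D_K=D\vee-K$. The variable $\mu_T(D_K)-1\wedge\mu_T((D+K)^-)$ is at least $\mu_T(D)$ and at least $-K-1$. Fatou's lemma gives

$$\liminf_T\Big\{\int w_TD_K-\mathbb E\big[1\wedge\mu_T((D+K)^-)\big]\Big\}\ge\Delta(\alpha). \tag{A.7}$$

Write $w_T=\int\pi_s\,\nu_T(ds)$. The map $s\mapsto\tau_s(D_K)$ extends continuously to $[0,1]$. So every weak limit $\nu$ of $\nu_T$ satisfies $\int\tau_s(D_K)\,\nu(ds)\ge\Delta(\alpha)$. Letting $K\to\infty$ shows that $\nu$ is the point mass at $\alpha$. Thus $w_T\to\pi_\alpha$ at every $p\ne\alpha$, and in $L^1$.

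Now (A.7) gives

$$\limsup_T\mathbb E\big[1\wedge\mu_T((D+K)^-)\big]\le\tau_\alpha(D_K)-\tau_\alpha(D),$$

which vanishes as $K\to\infty$. Since $D\le\eta Q+C$ near $0$, (A.3) follows, and with it (A.4).

Let $Q_K$ be $Q$ truncated to $[-K,K]$, and let $\theta_K=\tau_\alpha(Q_K)$, which is at least $\theta$ for large $K$. The mean of $\mu_T(Q_K)-\theta_K$ tends to zero, and (A.4) controls its positive part. Therefore

$$\lim_{K\to\infty}\limsup_T\mathbb E|\mu_T(Q_K-\theta_K)|=0. \tag{A.8}$$

*Step 3: a single observation has a negligible effect on $S_T$.* Let $S_{T,t}(p)$ be $S_T$ with $U_t$ replaced by $p$. Let $b_t$ be $u_t$ with $U_t$ replaced by $\alpha/2$, so that $b_t$ does not depend on $U_t$. Since each $u_t$ is monotone in $U_t$,

$$\sum_t\mathbb E\big|u_t-b_t\mathbb 1\{U_t\le\alpha\}\big|=\int\big|w_T-w_T(\alpha/2)\mathbb 1_{(0,\alpha]}\big|\to0. \tag{A.9}$$

For bounded nondecreasing $\phi$, the functions $f_T(p)=\sum_t\mathbb E[b_t\phi(S_{T,t}(p))]$ are nondecreasing and uniformly bounded. By (A.9),

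$$\mathbb E[\phi(S_T)\mu_T(Q_K-\theta_K)]=\frac1{2\alpha}\int_0^\alpha\!\!\int_0^\alpha\big(f_T(p)-f_T(s)\big)\big(Q_K(p)-Q_K(s)\big)\,dp\,ds+o(1).$$

The integrand is nonnegative and nondecreasing in $K$. So (A.8) forces the integral to vanish in the limit for every $K$. By monotonicity, $f_T(p)-f_T(\alpha/2)\to0$ for every $p\in(0,\alpha)$. All summands of this difference have the same sign, so

$$\int_0^\alpha\sum_t\mathbb E\big[b_t\,|\phi(S_{T,t}(p))-\phi(S_{T,t}(\alpha/2))|\big]\,dp\to0. \tag{A.10}$$

Taking differences extends (A.10) to $\phi\in C_c^\infty(\mathbb R)$.

Now let $H\in C_c^\infty(0,1)$ with $\|h\|=1$, let $\rho=\int\pi_\alpha qH$, and let $\phi,\chi\in C_c^\infty(\mathbb R)$. We claim that

$$\mathbb E[\phi(S_T)\chi(Z_T)\mu_T(qH-\rho)]\to0. \tag{A.11}$$

In the $t$th term, replace $u_t$ by $b_t\mathbb 1\{U_t\le\alpha\}$, and replace $U_t$ by $\alpha/2$ inside $S_T$ and $Z_T$. The total error tends to zero, by (A.9), (A.10) and the fact that $Z_T$ changes by $O(T^{-1/2})$. Each modified term has mean zero, because $\int_0^\alpha(qH-\rho)=0$. This proves (A.11).

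*Step 4: independence.* Integration by parts in each $U_t$ gives

$$\mathbb E[\phi(S_T)\chi(Z_T)Z_T]=\mathbb E[\phi'(S_T)\chi(Z_T)\mu_T(qH)]-\mathbb E\Big[\phi(S_T)\chi'(Z_T)\,\frac1T\sum_t(Hh')(U_t)\Big].$$

The last average converges to $-1$. Let $(S,Z_h)$ be a subsequential limit of $(S_T,Z_T)$ in $[-\infty,\infty]\times\mathbb R$. By (A.11), applied to $\phi'$,

$$\mathbb E[\phi(S)\chi(Z_h)Z_h]=\rho\,\mathbb E[\phi'(S)\chi(Z_h)]+\mathbb E[\phi(S)\chi'(Z_h)].$$

Approximate complex exponentials by smooth cutoffs. The function $\Psi(a,b)=\mathbb E[e^{iaS+ibZ_h};|S|<\infty]$ then satisfies $\partial_b\Psi=-(\rho a+b)\Psi$. Hence

$$\Psi(a,b-\rho a)=\Psi(a,-\rho a)\,e^{-b^2/2}.$$

So, conditionally on $\{|S|<\infty\}$ when this event has positive probability, $Z_h$ is standard normal and independent of $S-\rho Z_h$.

Choose test functions with $-h\to\psi/\sqrt{V_0}$ in $L^2$, and pass to a diagonal subsequence. Then $\rho=-\int\psi h\to\sqrt{V_0}$, and $\rho Z_T$ approximates the sum in (2.2) in $L^2$, uniformly in $T$. Thus, in any subsequential limit $(S,Z)$ of $(S_T,\sqrt T(\hat\tau_0-\theta))$, conditionally on $\{|S|<\infty\}$, $Z$ is $\mathcal N(0,V_0)$ and independent of $S-Z$.

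This proves (ii). Part (i) follows from the portmanteau theorem, since a shift cannot increase $\Pr\{|Z|\le z\}$. In (iii), comparing characteristic functions gives $R=0$. ∎

### Proof of Corollary 1

In case (a), $r$ is proportional to $p^{\xi-\xi'}$, which is strictly decreasing.

In case (b), standardize both laws. We show that no line meets the curve $\{(Q(p),G(p)):p<1/2\}$ three times. Suppose that $G=d+\lambda Q$ at three such points, so that $\lambda>0$. Let $F_1,F_2$ be the distribution functions with quantile functions $G$ and $d+\lambda Q$, and let $f_1,f_2$ be their densities. Then $F_1-F_2$ has three zeros below $\min(0,d)$ and vanishes at $\pm\infty$. The derivative of $\log(f_1/f_2)$ has the sign of the cubic

$$P(y)=(\nu+1)(y-d)(\nu'+y^2)-(\nu'+1)\,y\,\big(\nu\lambda^2+(y-d)^2\big).$$

For the normal, divide by $\nu$ and let $\nu\to\infty$.

If $d\ge0$, then $G-d-\lambda Q$ is nonpositive at $1/2$ and positive near $1$, so $F_1-F_2$ has a fourth zero. By Rolle's theorem, $f_1-f_2$ has five zeros and $P$ has four, which is impossible.

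If $d<0$, Rolle's theorem gives two roots of $P$ below $d$. Since $P(-\infty)<0<P(d)$, all three roots lie below $d$. But their sum is $d(\nu-2\nu'-1)/(\nu-\nu')\ge d>3d$, a contradiction.

The curve is therefore strictly convex or strictly concave. As $G/Q\to\infty$ when $p\to0$, it is strictly concave. This means that $r$ is strictly decreasing on $(0,1/2)$. ∎

### Proof of Theorem 4

Given a candidate $w^*$, let $H(p)=\int(p\wedge s-ps)(w^*q)(s)\,ds$ and $J=qH$. Then $\int wJ$ is the inner product of $w$ and $w^*$ associated with the quadratic form $V$. By the Cauchy–Schwarz inequality, $w^*$ is optimal if $\int wJ\ge\int w^*J$ for all $w\in\mathcal W$.

(i) Take $w^*=\pi_\alpha$ and $q=p^{-1-\xi}$. We have

$$H''=-q\pi_\alpha,\qquad pH'-H=-\frac{(p\wedge\alpha)^{1-\xi}}{\alpha(1-\xi)} .$$

The function $J'/q=H'-(1+\xi)H/p$ is continuous, and

$$\Big(\frac{J'}q\Big)'=\begin{cases}\dfrac{2\xi}{\alpha(1-\xi)}\,p^{-1-\xi},&p<\alpha,\\[2ex]\dfrac{(1+\xi)\alpha^{-\xi}}{(1-\xi)\,p^2},&p>\alpha.\end{cases}$$

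Also $pJ(p)\to0$ as $p\to0$. By (A.6), the slope of the curve $s\mapsto(\tau_s(Q),\tau_s(J))$ is the average of $J'/q$ over $(0,s)$ with weights $pq$.

If $\xi\ge0$, then $J'/q$ is nondecreasing and the curve is convex. Writing $w\in\mathcal W$ as a mixture of the $\pi_s$, Jensen's inequality gives $\int wJ\ge\tau_\alpha(J)$. So $\pi_\alpha$ is optimal.

If $\xi<0$, then $J'/q$ is strictly decreasing on $(0,\alpha]$. It thus lies strictly below its running average in a neighborhood of $\alpha$, where the curve is strictly concave. Choose $s_1<\alpha<s_2$ in this neighborhood, and let $w$ be the admissible mixture of $\pi_{s_1}$ and $\pi_{s_2}$. Then $\int wJ<V_0$, and for small $\varepsilon>0$,

$$V\big((1-\varepsilon)\pi_\alpha+\varepsilon w\big)=V_0+2\varepsilon\Big(\int wJ-V_0\Big)+O(\varepsilon^2)<V_0 .$$

(ii) The representation $M(c)=\int_0^\infty e^{-cz-z^2/2}dz$ shows that $M$ is decreasing and convex. Moreover $M(c)+cM'(c)>0$. This is clear for $c\le0$, and for $c>0$ it holds because $cM(c)=\int_0^\infty e^{-z-z^2/(2c^2)}dz$ is strictly increasing. So $w^*$ is nonnegative and nonincreasing for every $c$.

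Choose $\kappa$ so that $\int w^*=1$. Then $\int w^*Q$ is continuous in $c$ and at most $c$. It tends to $0$ as $c\to\infty$, because the ratio of slope to intercept of the linear factor is at most $2/c$ in absolute value. Since $\theta<0$, some $c$ gives $\int w^*Q=\theta$.

Let $L$ be the tangent to $\kappa M$ at $c$. Define $j(y)=L(y)$ for $y\le c$ and $j(y)=\kappa M(y)$ for $y>c$. As a function of $p=\Phi(y)$, the product $j\varphi$ vanishes at $0$ and $1$ and has the continuous derivative $j'-yj$. Using $M'-yM=-1$, we find that its second derivative is $-w^*q$. Hence $J=j(Q)$.

By convexity $j\ge L$, with equality on the support of $w^*$. For every $w\in\mathcal W$, therefore,

$$\int wJ\ge L(\theta)=\int w^*J=V(w^*).\qquad∎$$

### Proof of Theorem 5

(i) Both models contain $Q+x^\top b$ for all $b$. So any $w\in\mathcal W$ satisfies $\mathbb E[a(X_t)X_t]=x_0$, where $a(x)=\int w(p\,|\,x)\,dp$.

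By C.2, M.1 also contains $Q\pm\varepsilon f(p)$ for each $f\in C_c^\infty(0,1)$ and small $\varepsilon$. Then (2.1) gives $\mathbb E\,w(p\,|\,X_t)=\pi_\alpha(p)$ almost everywhere.

In M.2, consider the nonincreasing density $\bar w(p)=\mathbb E[X_t^\top\sigma\,w(p\,|\,X_t)]/x_0^\top\sigma$. It satisfies $\int\bar w\zeta=\tau_\alpha(\zeta)$ and $\int\bar w\zeta_1\ge\tau_\alpha(\zeta_1)$. By Step 1 of the proof of Theorem 3, $\bar w=\pi_\alpha$.

In either case, a positive mixture of the nonnegative nonincreasing functions $w(\cdot\,|\,x)$ is constant on $(0,\alpha)$ and zero beyond. So almost all of these functions have the same form, that is, $w=a\pi_\alpha$. Conversely, such weights satisfy (2.1) with equality for every linear CQF.

(ii) We have $V(a\pi_\alpha)=\mathbb E[a^2v]$. For $\ell\ne0$, the condition on $x_0$ implies that $\Pr\{\ell^\top X_t>0\}>0$ or $\ell^\top x_0<0$. The concave objective thus tends to $-\infty$ along every ray, and has a maximizer $\ell$. The first-order condition is $\mathbb E[a^*(X_t)X_t]=x_0$. For any feasible $a$,

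$$\mathbb E[a^2v]\ge2\,\mathbb E[a\,(\ell^\top X_t)^+]-\mathbb E\big[\{(\ell^\top X_t)^+\}^2/v\big]\ge2\ell^\top x_0-\mathbb E\big[\{(\ell^\top X_t)^+\}^2/v\big].$$

Both inequalities are equalities for $a=a^*$.

(iii) Let $E$ be the range of $\mathbb E[a(X_t)X_tX_t^\top]$. It contains $x_0$, and almost surely contains $X_t$ whenever $a(X_t)>0$. With probability tending to one, it is also the range of the sample matrix. Hence $\hat\eta=O_P(T^{-1/2})$ and, with probability tending to one, $\hat a_t\ge0$ and $\sum_t\hat a_tX_t=x_0$.

On this event, linear programming duality gives, for $0\le p\le1$,

$$\Lambda(p):=\max_b\Big\{p\,x_0^\top b-\sum_t\hat a_t(X_t^\top b-Y_t)^+\Big\}=\min\Big\{\sum_tz_tY_t:\ 0\le z_t\le\hat a_t,\ \sum_tz_tX_t=p\,x_0\Big\}.$$

The maximand differs from the negative of the weighted quantile regression loss by a term free of $b$. So $x_0^\top\hat\beta_a(p)$ is a subgradient of the convex piecewise linear function $\Lambda$, and is nondecreasing in $p$. Since $\Lambda(0)=0$, we get $\hat\tau_a=\Lambda(\alpha)/\alpha$. The intercept forces $\sum_tz_t=\alpha$ at $p=\alpha$. Thus $\hat\tau_a$ is a minimum of weighted averages of the returns, and is coherent.

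Write $\hat\tau_a=\max_b\Gamma_T(b)$, where

$$\Gamma_T(b)=x_0^\top b-\alpha^{-1}\sum_t\hat a_t(X_t^\top b-Y_t)^+ .$$

This function depends only on the projection of $b$ on $E$. Under any member $G$ of M.1, it converges pointwise in probability to

$$\Gamma(b)=\mathbb E\big[a(X_t)\{X_t^\top b-\alpha^{-1}(X_t^\top b-Y_t)^+\}\big].$$

By concavity, the convergence is uniform on compact sets. The limit is coercive on $E$. By the formula of [16], applied given $X_t$, its maximum is $\theta(G)$. This proves consistency.

Under $Q$, the maximizer of $\Gamma$ on $\beta(\alpha)+E$ is unique by C.2. So a maximizer $\hat b$ of $\Gamma_T$ on this set converges in probability to $\beta(\alpha)$. Moreover,

$$\nabla\Gamma_T(\beta(\alpha))=\sum_t\hat a_tX_t\big(1-\alpha^{-1}\mathbb 1\{U_t<\alpha\}\big)=O_P(T^{-1/2}).$$

Concavity then gives $0\le\Gamma_T(\hat b)-\Gamma_T(\beta(\alpha))=o_P(T^{-1/2})$.

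Finally, put $\bar\beta=\alpha^{-1}\int_0^\alpha\beta(p)\,dp$ and

$$e_t=\alpha^{-1}(X_t^\top\beta(\alpha)-Y_t)^+-X_t^\top(\beta(\alpha)-\bar\beta).$$

Given $X_t$, $e_t$ has mean zero and variance $v(X_t)$. Exact calibration gives $\Gamma_T(\beta(\alpha))=\theta-\sum_t\hat a_te_t$. Therefore

$$\sqrt T(\hat\tau_a-\theta)=-T^{-1/2}\sum_ta(X_t)e_t+o_P(1), \tag{A.12}$$

and the central limit theorem completes the proof. ∎
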